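# The $H_2$ Norm as an Induced Gain and the Limits of Time-Invariant Proxies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $H_2$ norm of a system with several inputs and several outputs is generally held not to be an induced gain. It is therefore replaced by proxies, such as the impulse-to-energy and energy-to-peak norms. The better of these two can fall short by a factor $\sqrt r$, where $r$ is the smaller of the input and output dimensions. In this paper, we ask how accurate an induced proxy can be. We first show that the $H_2$ norm of every causal linear time-invariant system with square-integrable impulse response is exactly its gain between two explicit weighted signal norms, which do not depend on the system. The output norm discounts late outputs, and we prove that discounting is necessary. For finite-duration inputs, and output norms that do not increase under truncation, any proxy that improves on $\sqrt r$ must give every response a norm that vanishes under long delays. We then identify the largest proxy with an undiscounted output norm. We also compute exactly the worst-case fraction of the $H_2$ norm recovered when discounting is bounded and the proxy may be tailored to the system. Finally, a trace operator inequality is shown to bound the weighted gain of Partial Integral Equations with time-varying or state-dependent parameters.

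## I. Introduction

The $H_\infty$ norm extends to time-varying, uncertain and nonlinear systems because it is a worst-case ratio of output size to input size. The $H_2$ norm has such a description when there is only one input or only one output [2]. In the multivariable case, the familiar induced gains give the largest eigenvalue of a Gramian, whereas the $H_2$ norm requires its trace [2], [3], [4]. The static analogue suggests that this cannot be repaired, since the Frobenius matrix norm is not induced [5].

Braghini, Thomas, Shivakumar, Velni and Peet [1] take the absence of an induced characterization as their starting point. They study two *proxies*, the impulse-to-energy norm $\|G\|_{2,i}$ and the energy-to-peak norm $\|G\|_{\infty,2}$. They prove that duality exchanges the two for Partial Integral Equations (PIEs), and bound both by linear operator inequalities. With $m$ inputs and $p$ outputs, these proxies are within factors $\sqrt m$ and $\sqrt p$ of the $H_2$ norm. This leaves open whether other signal norms would do better.

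The closest earlier answers go outside the setting of signal norms. The $H_2$ norm is a gain from bounded-spectrum signals to bounded-power signals [6]. However, both measures vanish on every signal of finite duration, and power signals do not form a vector space [7]. Paganini [8] recovers the $H_2$ norm asymptotically from worst cases over sets of approximately white signals, an approach still in use [9]. One can also add the energies of separate impulse experiments, as in [10].

In this paper, we optimize over all pairs of signal norms on finite-duration inputs. Our first result is that no proxy is needed. If

$$
\|z\|_Z^2=\int_0^\infty\frac{|z(t)|^2}{(1+t)^2}\,dt,
$$

$$
\|w\|_W=\max\Big\{\max_k\int_0^\infty\frac{|w_k(t)|}{1+t}\,dt,\ \ \sup_{T\ge0}\sum_k\int_0^T\frac{(1+t)|w_k(t)|}{(1+T)^2}\,dt\Big\},
$$

then $\sup_{\|w\|_W\le1}\|Gw\|_Z=\|G\|_{H_2}$ for every causal linear time-invariant system with square-integrable impulse response. Causality removes the static obstruction. The channels can be excited one after another by inputs of rapidly increasing size, and a large late input cannot disturb the measurement of a small early response.

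These norms are not time-invariant, and the next results determine how far this can be avoided. Let $r=\min\{m,p\}$. Suppose that truncation does not increase the output norm, and that delay can reduce it by at most a fixed factor $M$. We show that the worst-case error is then at least $\sqrt r$, however large $M$ is. Hence the better of the two proxies in [1] is worst-case optimal in this class.

For an individual system, more is possible. The largest proxy with $M=1$ is the $L_2$ norm, over frequency, of the largest singular value. For general $M$, a proxy tailored to the system recovers, in the worst case, exactly the fraction

$$
\kappa_r(M):=\inf_{\lambda>0}\Big[\Big(1+\frac{M^2}{\lambda}\Big)\Big(1-(1+\lambda)^{-1/r}\Big)\Big]^{1/2}\tag{1}
$$

of the $H_2$ norm. In particular, a fixed fraction requires $M$ to be exponential in $r$.

Sec. II defines proxies and states the problem. Sec. III gives the induced characterization, and Sec. IV proves that discounting is necessary. Secs. V and VI treat $M=1$ and general $M$. Sec. VII gives an operator inequality for PIEs, and Sec. VIII contains examples.

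**Notation:** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the largest singular value. For a scalar measure $w_k$, $|w_k|$ is its total variation measure. The entrywise absolute value is $\operatorname{abs}(\cdot)$. Signals on $[0,\infty)$ are extended by zero. We set $(S_\tau z)(t)=z(t-\tau)$ and $P_Tz=1_{[0,T]}z$. The Laplace transform $\hat f$ is evaluated on the imaginary axis unless stated otherwise. An unmarked $\|\cdot\|$ is the $L_2$ norm, in time or in frequency with measure $d\omega/2\pi$, and $\|\hat w\|_\infty=\sup_\omega|\hat w(i\omega)|$. The matrix $J\in\mathbb R^{p\times m}$ has $I_r$ in its upper left corner and zeros elsewhere.

## II. System Norms and Problem Statement

We identify a system $G$ with its impulse response

$$
g\in\mathbb H:=L_2([0,\infty);\mathbb R^{p\times m}),\qquad \|G\|_{H_2}=\|g\|.
$$

This includes every PIE whose transfer function $\mathcal C(s\mathcal T-\mathcal A)^{-1}\mathcal B$ lies in $H_2$. The dual system has impulse response $g^T$.

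An *input* is a finite $\mathbb R^m$-valued measure $w$ with compact support in $[0,\infty)$. Thus both impulses and integrable functions of finite duration are allowed. The output is $g*w\in L_2^p[0,\infty)$. If $w\ne0$, then $\hat w\neq0$ almost everywhere, because $\hat w$ is entire.

### A. Induced Proxies

**Definition 1.** An *input norm* $\|\cdot\|_W$ and an *output norm* $\|\cdot\|_Z$ are seminorms, with values in $[0,\infty]$, on the inputs and on $L_2^p[0,\infty)$, respectively. Their induced gain is

$$
N(G):=\sup_{\|w\|_W\le1}\|g*w\|_Z .
$$

Seminorms and infinite values are admitted to make the impossibility results as broad as possible. The pairs that we construct consist of finite-valued norms.

**Definition 2.** An induced gain $N$ is a *proxy* if $N(G)\le\|G\|_{H_2}$ for all $g\in\mathbb H$. Its *distortion* is $D(N):=\sup_{G\ne0}\|G\|_{H_2}/N(G)$.

Every induced gain equivalent to the $H_2$ norm becomes a proxy after scaling. Every proxy satisfies

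$$
|N(G)-N(G')|\le\|G-G'\|_{H_2}.\tag{2}
$$

The squares of $\|G\|_{2,i}$ and $\|G\|_{\infty,2}$ are the largest eigenvalues of $\int g^Tg\,dt$ and $\int gg^Tdt$. Both matrices have trace $\|G\|_{H_2}^2$. These gains are therefore proxies with distortion at most $\sqrt m$ and $\sqrt p$; see also [1, Prop. 7].

**Note:** Suppose norms are given on signals of infinite duration, with $\|P_Tw\|_W\le\|w\|_W$ and $\|z\|_Z=\sup_T\|P_Tz\|_Z$. Then causality shows that finite-duration inputs already determine the gain. Also, if $\|\cdot\|_Z$ is lower semicontinuous on $L_2$, it suffices to test Definition 2 on stable rational systems. Indeed, these are dense in $\mathbb H$, so the upper bound extends by semicontinuity, and the distortion is then unchanged by (2).

### B. Discounting

**Definition 3.** An output norm is *causal* if $\|P_Tz\|_Z\le\|z\|_Z$ for all $z$ and $T$. Its *discount ratio* is the least $M\ge1$ such that

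$$
\|z\|_Z\le M\|S_\tau z\|_Z\qquad\text{for all }z\text{ and all }\tau\ge0,
$$

and is infinite if there is no such $M$.

Every delay-invariant output norm has discount ratio $1$. The $L_2$ and $L_\infty$ output norms used in [1] are both causal and delay-invariant.

### C. Problem Formulation

We seek the least distortion of a proxy, and the largest value that a proxy can assign to a given system, as functions of the discount ratio. Table I summarizes the answers.

*Table I. Best worst-case value of $N(G)/\|G\|_{H_2}$ over proxies with a causal output norm.*

| Discount ratio | One proxy for all systems | Proxy tailored to the system |
|---|---|---|
| $1$ | $r^{-1/2}$ (Thm. 6) | $r^{-1/2}$ (Thm. 8) |
| at most $M<\infty$ | $r^{-1/2}$ (Thm. 6) | $\kappa_r(M)$ (Thm. 11) |
| unrestricted | $1$ (Thm. 4) | $1$ (Thm. 4) |

## III. An Induced Characterization of $\|G\|_{H_2}$

Let $\sigma:[0,\infty)\to(0,\infty)$ be continuous and nonincreasing. Define

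$$
\alpha(w):=\sup_{T\ge0}\ \sigma(T)^2\sum_{k=1}^m\int_{[0,T]}\frac{d|w_k|}{\sigma},\qquad
\beta(w):=\max_k\int\sigma\,d|w_k|,
$$

and set $\|w\|_\sigma:=\max\{\alpha(w),\beta(w)\}$. This is a norm on inputs, and it does not increase under truncation. The choice $\sigma(t)=1/(1+t)$ gives the input norm in the Introduction.

**Theorem 4.** *Suppose $\sigma(t)\to0$ and $\sigma(t+1)/\sigma(t)\to1$ as $t\to\infty$. Then, for every $g\in\mathbb H$,*

$$
\sup_{\|w\|_\sigma\le1}\|\sigma\cdot(g*w)\|=\|G\|_{H_2}.
$$

*The supremum is unchanged if only smooth inputs are allowed.*

*Proof.* Let $g_k$ be the $k$th column of $g$, and let $z=g*w$. The upper bound is an instance of the Schur test. By causality and the Cauchy–Schwarz inequality, for almost every $t$,

$$
|z(t)|^2\le\Big(\sum_k\int_{[0,t]}\frac{d|w_k|}{\sigma}\Big)\Big(\sum_k\int|g_k(t-s)|^2\sigma(s)\,d|w_k|(s)\Big).
$$

Multiplying by $\sigma(t)^2$ and integrating gives $\|\sigma z\|^2\le\alpha(w)\beta(w)\|g\|^2$. Hence the induced gain is a proxy.

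For the lower bound, (2) allows us to assume that $g$ is supported in $[0,\ell]$. Fix $\eta\in(0,1)$. By the hypotheses on $\sigma$, we can choose $t_1<\dots<t_m$ with

$$
t_{k+1}\ge t_k+\ell,\qquad \sigma(t_{k+1})^2\le\eta\,\sigma(t_k)^2,\qquad \sigma(t_k+\ell)\ge(1-\eta)\sigma(t_k).
$$

Let $w=\sum_k\sigma(t_k)^{-1}e_k\delta_{t_k}$. Then $\beta(w)=1$ and

$$
\alpha(w)=\max_k\sum_{l\le k}\frac{\sigma(t_k)^2}{\sigma(t_l)^2}\le\frac1{1-\eta}.
$$

The $m$ responses do not overlap, so $\|\sigma z\|^2\ge(1-\eta)^2\sum_k\|g_k\|^2$. The gain is therefore at least $(1-\eta)^2\|g\|$, and we let $\eta\to0$.

Finally, convolve this $w$ with a smooth probability density supported in $[0,\epsilon]$. This does not increase $\beta$, and it multiplies $\alpha$ by at most $\max_k\sigma(t_k)/\sigma(t_k+\epsilon)$. As $\epsilon\to0$, this factor tends to $1$ and the output converges to $z$ in $L_2$. ∎

**Note:** The weight may decay as slowly as desired. It cannot be $e^{-t}$, since a delay $\tau$ would then multiply the gain by $e^{-\tau}$ without changing the $H_2$ norm.

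## IV. Discounting Is Necessary

We first show that a proxy cannot improve on $\sqrt r$ if its unit inputs have bounded energy, even after filtering. No assumption on the output norm is needed. The proof uses commutativity of convolution to exchange the roles of system and input.

**Lemma 5.** *Let $N$ be a proxy. Suppose there is a nonzero scalar $f\in L_2[0,\infty)$ such that $c:=\sup_{\|w\|_W\le1}\|f*w\|<\infty$. Then $D(N)\ge\sqrt r$.*

*Proof.* If $c=0$, the unit ball contains only $w=0$, and so $D(N)=\infty$. Suppose $c>0$.

Fix $u$ with $\|u\|_W\le1$ and support in $[0,T]$. Let $\tilde u$ be its image under $t\mapsto T-t$, which has transform $e^{-i\omega T}\overline{\hat u}$. For $\eta>0$, let $\varphi\in H_\infty$ be the real outer function with boundary modulus $1/\max\{|\hat u|,\eta\}$. Define $\psi\in L_2[0,\infty)$ by $\hat\psi=\varphi\hat f$, and consider the system

$$
g:=(\psi*\tilde u^T*u)\,J\in\mathbb H .
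$$

Given $w$ with $\|w\|_W\le1$, set $h:=\psi*(Jw)*\tilde u^T\in\mathbb H$. Then

$$
\hat h\hat u=e^{-i\omega T}\hat\psi\,|\hat u|^2J\hat w=\hat g\hat w,\qquad |\hat h|\le|\hat f|\,|\hat w| .
$$

Since $N$ is a proxy and $\|u\|_W\le1$,

$$
\|g*w\|_Z=\|h*u\|_Z\le\|h\|\le\|f*w\|\le c.
$$

Thus $N(G)\le c$. On the other hand, as $\eta\to0$,

$$
\|g\|=\sqrt r\,\Big\|\frac{\hat f\,|\hat u|^2}{\max\{|\hat u|,\eta\}}\Big\|\longrightarrow\sqrt r\,\|f*u\|.
$$

Hence $D(N)\ge\sqrt r\,\|f*u\|/c$. Taking the supremum over $u$ completes the proof. ∎

A single response whose norm survives long delays is enough to produce such a filter $f$.

**Theorem 6.** *Let $N$ be a proxy with a causal output norm. If $D(N)<\sqrt r$, then*

$$
\lim_{\tau\to\infty}\|S_\tau(g*w)\|_Z=0\qquad\text{for all }g\in\mathbb H\text{ and all }w\text{ with }\|w\|_W<\infty .\tag{3}
$$

*Consequently, for each $1\le M<\infty$, the least distortion of a proxy whose output norm is causal and has discount ratio at most $M$ is $\sqrt r$.*

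*Proof.* Suppose (3) fails for $g_0$ and $u$, where we may take $\|u\|_W\le1$. Since $\|S_\tau((g-g_0)*u)\|_Z\le\|g-g_0\|$ for all $\tau\ge0$, we may assume that $g_0$ has compact support. Choose $T$ so that $u$ and $g_0*u$ are supported in $[0,T]$. For $z\in L_2^p(\mathbb R)$, define the seminorm

$$
[z]:=\limsup_{\tau\to\infty}\|S_\tau(1_{[0,T]}z)\|_Z .
$$

We claim that

$$
[h*w]\le2\|h\|\qquad\text{for all }h\in L_2(\mathbb R;\mathbb R^{p\times m})\text{ and }\|w\|_W\le1.\tag{4}
$$

Indeed, let $w$ be supported in $[0,T_w]$ and put $h'=1_{[-T_w,\infty)}h$. For $\tau\ge T_w$, we have $S_\tau h'\in\mathbb H$ and

$$
S_\tau\big(1_{[0,T]}(h*w)\big)=(P_{\tau+T}-P_\tau)\big((S_\tau h')*w\big).
$$

Since the output norm is causal and $N$ is a proxy, (4) follows.

The seminorm $h\mapsto[h*u]$ is therefore bounded on $L_2$, and it is nonzero at $g_0$. By the Hahn–Banach and Riesz theorems, there is a nonzero $R\in L_2(\mathbb R;\mathbb R^{p\times m})$ with

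$$
|\langle h,R\rangle|\le[h*u]\qquad\text{for all }h.
$$

The right side is zero whenever $h$ vanishes on $[-T,T]$. Hence $R$ is supported in $[-T,T]$.

Now let $\|w\|_W\le1$. For each component $w_l$, we have $(h*w_l)*u=((h*u)e_l^T)*w$. By (4),

$$
|\langle h*w_l,R\rangle|\le2\|h*u\|\le2\|\hat u\|_\infty\|h\| .
$$

Since $h$ is arbitrary, $\|\hat w_l\hat R\|\le2\|\hat u\|_\infty$. If $f$ is a nonzero entry of $S_TR$, then $f\in L_2[0,\infty)$ and $\|f*w\|\le2\sqrt m\,\|\hat u\|_\infty$ on the whole unit ball. Lemma 5 gives $D(N)\ge\sqrt r$, which proves the first statement.

If the discount ratio is finite, (3) forces $N=0$, which is incompatible with $D(N)<\sqrt r$. Finally, the value $\sqrt r$ is attained by $\|\cdot\|_{2,i}$ if $m\le p$, and by $\|\cdot\|_{\infty,2}$ if $p\le m$. ∎

## V. The Largest Time-Invariant Proxy

Theorem 6 concerns the worst system. To treat an individual system, we show that a response delayed far enough is bounded by the part of the system that the input excites. For an input $w\ne0$, define the rank-one projection

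$$
\Pi_w(\omega):=\hat w\hat w^*/|\hat w|^2 .
$$

**Lemma 7.** *Let $N$ be a proxy, $g\in\mathbb H$, $w\ne0$ and $\|w\|_W\le1$. Then*

$$
\limsup_{\tau\to\infty}\|S_\tau(g*w)\|_Z\le\|\hat g\,\Pi_w\|.
$$

*In particular, if the discount ratio is at most $M$, then $\|g*w\|_Z\le M\|\hat g\,\Pi_w\|$.*

*Proof.* Let $\Lambda$ be the real, compactly supported matrix measure on $\mathbb R$ with

$$
\hat\Lambda=|\hat w|^2I-\hat w\hat w^*=|\hat w|^2(I-\Pi_w).
$$

Then $\Lambda*w=0$. For compactly supported $h\in L_2(\mathbb R;\mathbb R^{p\times m})$, put $g'=g-h*\Lambda$. We have $g'*w=g*w$, and $S_\tau g'\in\mathbb H$ for large $\tau$. Hence

$$
\limsup_{\tau\to\infty}\|S_\tau(g*w)\|_Z\le\|g'\|\le\|\hat g\,\Pi_w\|+\big\|\hat g-|\hat w|^2\hat h\big\|.
$$

The last term can be made arbitrarily small: take $\hat h=\hat g/(|\hat w|^2+\eta)$ with $\eta$ small, and then truncate $h$ in time. ∎

**Theorem 8.** *Among proxies whose output norm has discount ratio $1$, there is a largest one, namely*

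$$
\|G\|_\star:=\Big(\frac1{2\pi}\int_{\mathbb R}\|\hat g(i\omega)\|_{\rm op}^2\,d\omega\Big)^{1/2}.
$$

*It is induced by $\|w\|_W=\|\hat w\|_\infty$ and the $L_2$ output norm, and it takes the same value on a system and its dual. A proxy with discount ratio $1$ can equal $\|G\|_{H_2}$ at a given $G$ if and only if $\operatorname{rank}\hat g\le1$ almost everywhere.*

*Proof.* Since $|\hat g\,\Pi_w|\le\|\hat g\|_{\rm op}$, Lemma 7 gives $N(G)\le\|G\|_\star$ for every proxy with discount ratio $1$. By Plancherel's theorem, the stated pair of norms induces such a proxy.

To see that this pair attains the bound, choose a measurable unit vector $v(\omega)$ with $|\hat gv|=\|\hat g\|_{\rm op}$ and $v(-\omega)=\overline{v(\omega)}$. Multiply the inverse transform of $1_{[-a,a]}v$ by $\max\{1-|t|/n,0\}$, and delay the result by $n$. This gives a real input $w_n$ of finite duration. Up to a scalar phase, $\hat w_n$ is a Fejér mean of $1_{[-a,a]}v$. These means are bounded by $1$ and converge to $1_{[-a,a]}v$ in $L_2$. Dominated convergence along a subsequence gives $\|g*w_n\|\to\|1_{[-a,a]}\hat gv\|$, and we let $a\to\infty$.

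Transposition preserves singular values, which proves the statement on the dual. The last statement holds because $\|\hat g\|_{\rm op}=|\hat g|$ exactly when the rank is at most one. ∎

In particular, the two proxies exchanged by the duality of [1] lie below a common self-dual proxy:

$$
\max\{\|G\|_{2,i},\|G\|_{\infty,2}\}\le\|G\|_\star\le\|G\|_{H_2}\le\sqrt r\,\|G\|_\star .
$$

## VI. Proxies with Bounded Discounting

For $1\le M<\infty$, let $\Phi_M(G)$ be the supremum of $N(G)$ over all proxies with discount ratio at most $M$. Thus $\Phi_1=\|\cdot\|_\star$. We now compute the worst-case ratio of $\Phi_M$ to the $H_2$ norm.

The extremal system is the first-order lag $G_0$ with $\hat g_0(s)=\sqrt2\,J/(s+1)$, for which $\|g_0\|^2=r$.

### A. A Wiener–Hopf Estimate

We use the matrix spectral factorization theorem [11], [12] in the following form. If $\Psi$ is a measurable Hermitian matrix function on the imaginary axis with $I\preceq\Psi\preceq cI$, then $\Psi=FF^*$ almost everywhere for some $F$ with $F,F^{-1}\in H_\infty$.

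The next lemma is a classical Wiener–Hopf least-squares calculation. What makes it useful here is that $\det(I+\lambda\Pi_w)$ does not depend on the input.

**Lemma 9.** *For every input $w\ne0$ and every $\lambda>0$, there is $h\in\mathbb H$ with*

$$
\|g_0-h\|^2+\lambda\|\hat h\,\Pi_w\|^2\le r\big(1-(1+\lambda)^{-1/r}\big).\tag{5}
$$

*Proof.* Factor $I+\lambda\Pi_w=FF^*$. On the imaginary axis, $\|F^{-1}\|_{\rm op}\le1$ and $|\det F|^2=1+\lambda$. Apply the maximum principle to $F^{-1}$, $\det F$ and $1/\det F$. With $E:=F(1)^{-1}$ and $Q:=E^*E$, we obtain

$$
0\prec Q\preceq I,\qquad\det Q=(1+\lambda)^{-1}.
$$

Set $\hat h=\hat g_0E^*F^{-1}\in H_2$. The measure $\frac{2}{1+\omega^2}\frac{d\omega}{2\pi}$ is the Poisson measure of the point $s=1$. Hence

$$
\langle\hat h,\hat g_0\rangle=\operatorname{tr}(JE^*EJ^T),\qquad
\|\hat h\|^2+\lambda\|\hat h\,\Pi_w\|^2=\|\hat hF\|^2=\operatorname{tr}(JE^*EJ^T).
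$$

The left side of (5) is therefore $r-\operatorname{tr}Q_r$, where $Q_r$ is the leading $r\times r$ block of $Q$. The Schur complement of $Q_r$ in $Q$ lies between $0$ and $I$, so $\det Q_r\ge\det Q$. The arithmetic–geometric mean inequality now gives $\operatorname{tr}Q_r\ge r(1+\lambda)^{-1/r}$.

If $h$ is complex, replace it by its real part. This does not increase the left side of (5), which is convex in $h$ and, since $g_0$ and $w$ are real, invariant under conjugation. ∎

### B. Optimal Amplitudes

The matching construction excites the channels in succession with amplitudes $a_l$, and weights the responses by $b_k$.

**Lemma 10.** *For every $M\ge1$, there are $a,b\in[0,\infty)^r$ with*

$$
\sum_{k\ge l}b_k^2a_l^2\le1,\qquad\sum_{k,l}b_k^2a_l^2\le M^2,\qquad\sum_ka_kb_k\ge\sqrt r\,\kappa_r(M).\tag{6}
$$

*Proof.* Letting $\lambda\to\infty$ and $\lambda\to0$ in (1) gives $\kappa_r(M)\le\min\{1,M/\sqrt r\}$. If $r=1$, take $a=b=1$. Now let $r\ge2$.

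Suppose $M^2\le2r/(r+1)$. Then there is a probability vector $\pi$ with $1+|\pi|^2=2/M^2$. For $a_k=b_k=\sqrt{M\pi_k}$, the three sums in (6) equal $1$, $M^2$ and $M$.

Suppose instead that $M^2>2r/(r+1)$. Define

$$
C(q)=\sum_{k\ge l}q^{k-l},\qquad U(q)=\sum_{k,l}q^{k-l}.
$$

The ratio $U/C$ equals $2r/(r+1)$ at $q=1$ and tends to infinity as $q\to0$. Choose $q\in(0,1)$ with $U=M^2C$, and set $a_l^2=q^{-l}$ and $b_k^2=q^k/C$. The three sums are then $1$, $M^2$ and $r/\sqrt C$.

Let $\lambda=q^{-r}-1$. Since $\sum_{l=1}^kq^{-l}=(q^{-k}-1)/(1-q)$,

$$
C+\frac U\lambda=\sum_{k=1}^rq^k\Big(\frac{q^{-k}-1}{1-q}+\frac1{1-q}\Big)=\frac r{1-q}.
$$

Thus $r/C=(1+M^2/\lambda)(1-q)\ge\kappa_r(M)^2$, which is the last inequality in (6). ∎

### C. The Exact Trade-off

**Theorem 11.** *For every $1\le M<\infty$,*

$$
\min_{G\ne0}\frac{\Phi_M(G)}{\|G\|_{H_2}}=\kappa_r(M),
$$

*and the minimum is attained at $G_0$. The same holds if $\Phi_M$ is defined using only causal output norms.*

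*Proof.* **Upper bound.** Let $N$ be a proxy with discount ratio at most $M$, and let $w\ne0$ with $\|w\|_W\le1$. For $\lambda>0$, take $h$ from Lemma 9. Apply the proxy inequality to $g_0-h$ and Lemma 7 to $h$. Together with the Cauchy–Schwarz inequality, this gives

$$
\|g_0*w\|_Z^2\le\big(\|g_0-h\|+M\|\hat h\,\Pi_w\|\big)^2\le\Big(1+\frac{M^2}\lambda\Big)\,r\big(1-(1+\lambda)^{-1/r}\big).
$$

Hence $\Phi_M(G_0)\le\kappa_r(M)\|G_0\|_{H_2}$.

**Lower bound.** We show that $\Phi_M(G)\ge\kappa_r(M)\|g\|$ for every $g$, using causal output norms. Since $\Phi_M$ inherits (2), we may assume that $g\neq0$ is supported in $[0,\ell]$.

Given an input $w\ne0$ and an entrywise nonnegative $y\in L_2^p[0,\infty)$, define

$$
\|z\|_Z:=\max\Big\{\langle\operatorname{abs}z,y\rangle,\ \ \frac1M\sup_{\tau\in\mathbb R}\langle S_\tau\operatorname{abs}z,y\rangle,\ \ \frac{\|z\|}{\|\hat w\|_\infty}\Big\},
$$

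$$
\|u\|_W:=\sup_{h\in\mathbb H,\ \|h\|\le1}\|h*u\|_Z .
$$

The output norm is causal and has discount ratio at most $M$. The induced gain $N$ is a proxy by construction. Put

$$
R(t):=\int y(t+s)\,d(\operatorname{abs}w)(s)^T,\qquad t\in\mathbb R .
$$

For $h\in\mathbb H$, we have $\langle S_\tau\operatorname{abs}(h*w),y\rangle\le\langle S_\tau\operatorname{abs}h,R\rangle$. Therefore, if

$$
\|R\|_{L_2[0,\infty)}\le1\qquad\text{and}\qquad\|R\|_{L_2(\mathbb R)}\le M,\tag{7}
$$

then $\|w\|_W\le1$, and so $N(G)\ge\langle\operatorname{abs}(g*w),y\rangle$.

It remains to choose $w$ and $y$. Take $a,b$ from Lemma 10. Orthogonal changes of input and output coordinates preserve $\Phi_M$, and every real symmetric matrix is orthogonally similar to one with constant diagonal.

*Case $r=m$.* By an orthogonal change of input coordinates and a scaling, we may assume that every column $g_k$ has $L_2$ norm one. Then $\|g\|=\sqrt r$. Take

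$$
w=\sum_la_le_l\delta_{l\ell},\qquad y=\sum_kb_kS_{k\ell}\operatorname{abs}g_k .
$$

The $l$th column of $R$ is

$$
a_l\sum_kb_kS_{(k-l)\ell}\operatorname{abs}g_k .\tag{8}
$$

The terms of this sum do not overlap. Those with $k\ge l$ lie in $t\ge0$, and the others lie in $t\le0$. Thus (6) implies (7). Moreover,

$$
\langle\operatorname{abs}(g*w),y\rangle=\sum_ka_kb_k\ge\kappa_r(M)\|g\|.
$$

*Case $r=p<m$.* We transpose and reverse time, as in the intertwining identity of [1, Lem. 8]. Let $g_k$ now denote the $k$th column of $g^T$. By an orthogonal change of output coordinates and a scaling, we may assume that each has norm one. With $T=(r+1)\ell$ and $0<\epsilon<\ell$, take

$$
w(s)=\sum_kb_k\,g_k(T-k\ell-s),\qquad y=\frac1\epsilon\sum_la_le_l1_{[T-l\ell-\epsilon,\;T-l\ell]} .
$$

Then $R(t)=\epsilon^{-1}\int_0^\epsilon R^0(t+\theta)\,d\theta$, where the $l$th row of $R^0$ is the transpose of (8). As before, $R^0$ satisfies (7). Averaging advances of $R^0$ increases neither norm, so $R$ also satisfies (7).

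The output $z=g*w$ is continuous, and $z_l(T-l\ell)=b_l$. Hence $\langle\operatorname{abs}z,y\rangle\to\sum_la_lb_l\ge\kappa_r(M)\|g\|$ as $\epsilon\to0$. ∎

**Note:** The function $\lambda\mapsto1-(1+\lambda)^{-1/r}$ is increasing, concave and zero at the origin. This gives the first inequality below, and taking $\lambda=M^2$ gives the second:

$$
1-(1+M^2)^{-1/r}\ \le\ \kappa_r(M)^2\ \le\ 2\big(1-(1+M^2)^{-1/r}\big)\ \le\ \frac2r\log(1+M^2).\tag{9}
$$

Thus a proxy that recovers a fraction $\theta$ of the $H_2$ norm of the single system $G_0$ must have $1+M^2\ge e^{\theta^2r/2}$.

## VII. An Operator Inequality for the Induced Gain

The gain of Theorem 4 remains defined when no transfer function exists. We now bound it by the inequality of [1, Thm. 10], with the eigenvalue constraint replaced by the usual trace constraint. Consider

$$
\partial_t(\mathcal Tx)=\mathcal A_{\rho(t)}x+\mathcal Bw,\qquad\mathcal Tx(0)=0,\qquad z=\mathcal C_{\rho(t)}x,\tag{10}
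$$

where all operators are Partial Integral operators. The parameter $\rho(t)$ may depend on time and on the state, so (10) includes nonlinear systems. We consider solutions for which $w$ is locally integrable, $z$ is measurable, $\mathcal Tx$ is locally absolutely continuous, and the equations hold almost everywhere.

**Theorem 12.** *Suppose there exist $\mathcal P=\mathcal P^*\succeq0$ and $\gamma>0$ such that*

$$
\mathcal A_\rho^*\mathcal P\mathcal T+\mathcal T^*\mathcal P\mathcal A_\rho+\mathcal C_\rho^*\mathcal C_\rho\preceq0\quad\text{for all }\rho,\qquad\operatorname{tr}(\mathcal B^*\mathcal P\mathcal B)\le\gamma^2 .
$$

*Then, for every positive, continuous, nonincreasing $\sigma$, every solution of (10) satisfies $\|\sigma z\|\le\gamma\|w\|_\sigma$.*

*Proof.* Let $V=\langle\mathcal Tx,\mathcal P\mathcal Tx\rangle$ and $\gamma_k=(\mathcal B^*\mathcal P\mathcal B)_{kk}^{1/2}$. The operator inequality and the Cauchy–Schwarz inequality give

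$$
\dot V+|z|^2\le2\sqrt V\sum_k\gamma_k|w_k| .
$$

For $\eta>0$, let $U(t)=\eta+\sum_k\int_0^t|w_k|/\sigma\,ds$. We use $V/U$ as a storage functional:

$$
\frac d{dt}\frac VU+\frac{|z|^2}U\le\sum_k|w_k|\Big(2\gamma_k\frac{\sqrt V}U-\frac V{\sigma U^2}\Big)\le\sum_k\gamma_k^2\,\sigma|w_k| .
$$

Since $V(0)=0$ and $V\ge0$, integration yields $\int_0^\infty|z|^2/U\,dt\le\gamma^2\beta(w)$. Also, $\sigma^2U\le\alpha(w)+\eta\sigma(0)^2$. Letting $\eta\to0$ gives $\|\sigma z\|^2\le\gamma^2\alpha(w)\beta(w)$. ∎

For a stable linear time-invariant ODE, the observability Gramian is feasible with $\gamma=\|G\|_{H_2}$. For the weights of Theorem 4, the bound is therefore exact in that case.

## VIII. Examples

**Example 1: Two convection equations.** Take two uncoupled copies of the transport example of [1]:

$$
\partial_tx=-\partial_sx+s\,w,\qquad x(t,0)=0,\qquad z=\int_0^1x\,ds.
$$

The impulse response is $g(t)=\tfrac12(1-t)^2I_2$ on $[0,1]$ and zero afterwards. Hence $\|G\|_{H_2}=10^{-1/2}\approx0.3162$, while

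$$
\|G\|_{2,i}=\|G\|_{\infty,2}=\|G\|_\star=20^{-1/2}\approx0.2236 .
$$

By Theorem 8, no proxy with a delay-invariant output norm gives a larger value.

Now take $\sigma(t)=1/(1+t)$ and $w=10^2e_1\delta_{99}+10^4e_2\delta_{9999}$. Then $\|w\|_\sigma=1+10^{-4}$ and $\|\sigma z\|\ge\frac{100}{101}\|G\|_{H_2}$. This one experiment exhibits a gain above $0.313$.

**Example 2: Strict separation.** For $\hat g(s)=\operatorname{diag}(2,2s)/(s+1)^2$, the substitution $\omega=\tan\theta$ gives

$$
\|G\|_{2,i}^2=\|G\|_{\infty,2}^2=1,\qquad\|G\|_\star^2=1+\frac2\pi,\qquad\|G\|_{H_2}^2=2 .
$$

**Example 3: Dependence on dimension.** For $r=2$ and $M^2\ge4/3$, the minimization in (1) gives

$$
\kappa_2(M)^2=\frac{2\sqrt{M^2-1}}{M+\sqrt{M^2-1}} .
$$

With $M=2$, a tailored proxy therefore recovers more than $96\%$ of the $H_2$ norm of any given system. For $r=100$, by contrast, (9) shows that recovering $90\%$ for $G_0$ requires $M>6\cdot10^8$.

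## IX. Conclusions

The multivariable $H_2$ norm is an induced gain between explicit weighted signal norms, and the trace form of the Lyapunov operator inequality bounds this gain for PIEs with varying parameters. What obstructs an induced characterization is the refusal to discount late outputs. For finite-duration inputs and causal output norms with a finite discount ratio, the factor $\sqrt r$ achieved by the proxies of [1] cannot be improved. For an individual system, the best undiscounted proxy is $\|G\|_\star$, and the worst-case fraction recovered with discount ratio at most $M$ is exactly $\kappa_r(M)$.
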